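# A SHORT PROOF OF THE RANK–ACCURACY BOUNDS FOR INCREMENTAL SINGULAR VALUE DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental singular value decomposition (SVD) follows a changing matrix while storing only $r$ singular triplets. Jiang and Chaudhuri bounded the resulting error in the singular values, both for a sequence of appended rows and for a sequence of removed rows. This paper gives short, self-contained proofs of both bounds in the original setting: exact arithmetic, fixed rank, and initialization by a truncated SVD. For appended rows, all the errors have the same sign, so it is enough to bound a single sum, which is read off from the Frobenius norm. No error matrix is formed or estimated. The proof also shows that the residual term of the original bound can be deleted, and that the remaining sum can be replaced by the square root of a sum of squares.

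**Key words.** Singular value decomposition, Incremental algorithms, Low-rank approximation, Error bounds.

**AMS subject classifications.** 15A18, 15A42, 68W27.

## 1. Introduction.

When the rows of a data matrix arrive in a stream, recomputing its SVD after each arrival is too expensive. The incremental method of Bunch and Nielsen [2] and Brand [1] updates the previous decomposition instead. In practice, the decomposition is truncated to a fixed rank $r$ after every update, and one would like to know how much accuracy this costs.

Several authors have studied this question. Chahlaoui, Gallivan, and Van Dooren [3] accumulated the orthogonal transformations of the process and bounded the singular value errors through the block of discarded vectors. Fareed and Singler [4] added up the truncation errors in the operator norm. Zhang [11] improved the growth of their bound from linear to square root in the length of the stream. Staykov [10] gave a posteriori bounds in the Frobenius norm. For the related Frequent Directions algorithm, Liberty [8] combined a comparison of quadratic forms with a count of squared Frobenius norms. He later reduced that analysis to a telescoping sum of covariance matrices [9].

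Jiang and Chaudhuri [7, Theorem 4.1] stated a bound in terms of the singular values of the true data. Let $\sigma_{j,k}$ and $\tilde\sigma_{j,k}$ be the true and computed $j$th singular values at step $k$ of appending rows. Let $\rho_{r,i}$ be the length of the Gram–Schmidt residual of the row appended at step $i$. Their theorem says that, for $1\le r^*\le r$,

$$
|\sigma_{r^*,k}-\tilde\sigma_{r^*,k}|\le\sum_{i=1}^{k-1}\sigma_{r+1,i}+2\sum_{i=1}^{k-1}\rho_{r,i}^2. \tag{1.1}
$$

They also gave a companion bound for removing rows [7, Theorem 4.4]. Their proofs compare padded block matrices by repeated use of Weyl's perturbation theorem, and they set aside the errors that come from the computed singular vectors.

We prove (1.1) by following one number, the sum of the first $r+1$ squared singular values. The only tool is the monotonicity of singular values, whose proof is included. The errors in the singular vectors are not neglected, and the conclusion is stronger than (1.1). The same tool gives the bound for removing rows.

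The ingredients are known. The sign of the errors goes back at least to [3], and both the comparison of quadratic forms and the Frobenius count are taken from [8]. Square-root accumulation of errors is not new either [3, 11]. The step that we have not seen elsewhere is to restrict the count to the first $r+1$ singular values and use it in place of a perturbation argument.

Section 2 recalls the algorithm and proves the monotonicity lemma. Section 3 proves the two bounds and compares the argument with earlier ones. Section 4 gives two examples, and Section 5 concludes.

Matrices and vectors are real and are set in bold, and $\|\cdot\|$ is the Euclidean norm. The singular values $\sigma_1(\mathbf X)\ge\sigma_2(\mathbf X)\ge\cdots$ are continued by zeros. We write $[\mathbf X]_r$ for an SVD of $\mathbf X$ truncated to its first $r$ terms, with ties broken arbitrarily. Arithmetic is exact throughout.

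## 2. Preliminary research.

### 2.1. The basic incremental SVD algorithm.

The algorithm stores a model $\mathbf U\mathbf\Sigma\mathbf V^\top$, where $\mathbf\Sigma$ is an $r\times r$ diagonal matrix and $\mathbf U,\mathbf V$ have orthonormal columns. The first model is a truncated SVD of the initial matrix. The accelerated method of [7] computes the same updates, so it needs no separate analysis.

*Appending rows.* Let $\mathbf A_1$ be the initial matrix. For $k\ge2$, let $\mathbf A_k$ be $\mathbf A_{k-1}$ with the row $\mathbf d_k^\top$ appended. At step $k$, the Gram–Schmidt algorithm gives $\mathbf d_k=\mathbf V\mathbf x+\rho_{r,k}\mathbf q$, and

$$
\mathbf C_k:=\begin{bmatrix}\mathbf U\mathbf\Sigma\mathbf V^\top\\ \mathbf d_k^\top\end{bmatrix}
=\begin{bmatrix}\mathbf U&\mathbf 0\\ \mathbf 0&1\end{bmatrix}\mathbf K_{r,k}\begin{bmatrix}\mathbf V^\top\\ \mathbf q^\top\end{bmatrix},
\qquad
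\mathbf K_{r,k}=\begin{bmatrix}\mathbf\Sigma&\mathbf 0\\ \mathbf x^\top&\rho_{r,k}\end{bmatrix}.
$$

If the residual is zero, then $\mathbf q$ and the zero column of $\mathbf K_{r,k}$ are omitted. The matrices $\mathbf K_{r,k}$ and $\mathbf C_k$ have the same singular values, and the new model is $[\mathbf C_k]_r$. The process is therefore

$$
\mathbf C_1=\mathbf A_1,\qquad
\mathbf A_k=\begin{bmatrix}\mathbf A_{k-1}\\ \mathbf d_k^\top\end{bmatrix},\qquad
\mathbf C_k=\begin{bmatrix}[\mathbf C_{k-1}]_r\\ \mathbf d_k^\top\end{bmatrix}. \tag{2.1}
$$

No row is appended at step 1, and we put $\rho_{r,1}=0$.

*Removing rows.* Here the initial matrix is $\mathbf A_0$, and $\mathbf A_k$ is $\mathbf A_{k-1}$ without its first row $\mathbf d_k^\top$. At step $k$, the Gram–Schmidt algorithm gives $\mathbf e_1=\mathbf U\mathbf y+\rho\mathbf q$ for the first coordinate vector, and

$$
(\mathbf I-\mathbf e_1\mathbf e_1^\top)\mathbf U\mathbf\Sigma\mathbf V^\top
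=\begin{bmatrix}\mathbf U&\mathbf q\end{bmatrix}
\begin{bmatrix}\mathbf\Sigma-\mathbf y\mathbf y^\top\mathbf\Sigma\\ -\rho\,\mathbf y^\top\mathbf\Sigma\end{bmatrix}\mathbf V^\top .
$$

The matrix $\mathbf K_{r,k}$ is the middle factor with a zero column added. Its singular values are those of the model with its first row deleted. The rank cannot increase, so truncation discards nothing. Write $[\mathbf A_0]_r=\mathbf A_0\mathbf P$, where $\mathbf P$ is the orthogonal projector onto the span of the retained right singular vectors. The model after $k$ removals is then

$$
\mathbf C_k=\mathbf A_k\mathbf P. \tag{2.2}
$$

In both cases, the true and computed singular values are

$$
\sigma_{j,k}=\sigma_j(\mathbf A_k),\qquad \tilde\sigma_{j,k}=\sigma_j(\mathbf C_k).
$$

### 2.2. Monotonicity of singular values.

The following facts are classical; see [6].

**Lemma 2.1.** *Let $\mathbf X$ and $\mathbf Y$ have $n$ columns.*

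*(a) If $\|\mathbf X\mathbf v\|\le\|\mathbf Y\mathbf v\|$ for all $\mathbf v$, then $\sigma_j(\mathbf X)\le\sigma_j(\mathbf Y)$ for all $j$.*

*(b) If $\mathbf Y$ is $\mathbf X$ with an extra row $\mathbf d^\top$, then the numbers $\sigma_j(\mathbf Y)^2-\sigma_j(\mathbf X)^2$ are nonnegative and add up to $\|\mathbf d\|^2$.*

*Proof.* For $j\le n$, the span of the first $j$ right singular vectors of $\mathbf X$ contains a unit vector $\mathbf v$ orthogonal to the first $j-1$ right singular vectors of $\mathbf Y$. Then $\sigma_j(\mathbf X)\le\|\mathbf X\mathbf v\|\le\|\mathbf Y\mathbf v\|\le\sigma_j(\mathbf Y)$, which is (a). Part (b) follows from (a), because the squared singular values of a matrix have the same sum as its squared entries. ∎

## 3. Rank and accuracy.

### 3.1. Appending rows to a matrix.

**Theorem 3.1.** *In the appending process (2.1), $\tilde\sigma_{j,k}\le\sigma_{j,k}$ for all $j$ and $k$, and*

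$$
\sum_{j=1}^{r+1}\left(\sigma_{j,k}^2-\tilde\sigma_{j,k}^2\right)\le\sum_{i=1}^{k-1}\sigma_{r+1,i}^2. \tag{3.1}
$$

*Consequently, for $1\le r^*\le r$,*

$$
0\le\sigma_{r^*,k}-\tilde\sigma_{r^*,k}\le\Big(\sum_{i=1}^{k-1}\sigma_{r+1,i}^2\Big)^{1/2}\le\sum_{i=1}^{k-1}\sigma_{r+1,i}. \tag{3.2}
$$

*In particular, (1.1) holds.*

*Proof.* Truncating a matrix $\mathbf X$ does not increase $\|\mathbf X\mathbf v\|^2$, and appending $\mathbf d_k^\top$ adds $(\mathbf d_k^\top\mathbf v)^2$ to it. By induction, $\|\mathbf C_k\mathbf v\|\le\|\mathbf A_k\mathbf v\|$ for all $\mathbf v$. Lemma 2.1(a) gives $\tilde\sigma_{j,k}\le\sigma_{j,k}$.

Put $S_k=\sum_{j\le r+1}\sigma_{j,k}^2$ and $\tilde S_k=\sum_{j\le r+1}\tilde\sigma_{j,k}^2$. For $k\ge2$, the matrix $\mathbf C_k$ has rank at most $r+1$, so Lemma 2.1(b), applied to the two matrices in (2.1), gives

$$
S_k\le S_{k-1}+\|\mathbf d_k\|^2,\qquad
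\tilde S_k=\tilde S_{k-1}-\tilde\sigma_{r+1,k-1}^2+\|\mathbf d_k\|^2. \tag{3.3}
$$

Thus $S_k-\tilde S_k$ starts at zero and grows at step $k$ by at most $\tilde\sigma_{r+1,k-1}^2\le\sigma_{r+1,k-1}^2$. This is (3.1). Every term on its left is nonnegative, and $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$, so (3.2) follows. ∎

The bound (3.2) involves only the true data, so it visibly does not increase with $r$. The next two remarks are not part of the proof. They relate the theorem to other ways of reading the notation of [7].

**Remark 3.2 (numbering of the steps).** After $t$ updates we have $k=t+1$, so each sum in (1.1) has $t$ terms. This agrees with Eqs. (4.16) and (4.22) of [7]. If $k$ instead counts all rows of the data matrix, including the initial ones, the bound only gains nonnegative terms.

If the initial matrix is numbered 0, then the first sum in (1.1) loses the term of the initial matrix. The bound is then zero after the first update, where it is false (Example 4.1 with $k=2$). From the second update on, this version also follows from (3.1). Indeed, in our numbering, let $k\ge3$ and $T=\sum_{i=2}^{k-1}\sigma_{r+1,i}$. By Lemma 2.1(b), both $T$ and $\tilde\sigma_{r^*,k}$ are at least $\sigma_{r+1,1}$. Hence

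$$
\sigma_{r^*,k}^2\le\tilde\sigma_{r^*,k}^2+\sigma_{r+1,1}^2+T^2\le(\tilde\sigma_{r^*,k}+T)^2 .
$$

**Remark 3.3 (exact singular vectors).** Theorem 3.1 concerns the algorithm as it is run, whereas the proof in [7] treats $\mathbf x$ and $\rho_{r,k}$ as exact. That idealization replaces $[\mathbf C_{k-1}]_r$ in (2.1) by $\mathbf B=\operatorname{diag}(\tilde\sigma_{1,k-1},\dots,\tilde\sigma_{r,k-1})\mathbf W^\top$, where $\mathbf W$ holds the first $r$ right singular vectors of $\mathbf A_{k-1}$. The theorem holds for this process too. The induction hypothesis $\tilde\sigma_{j,k-1}\le\sigma_{j,k-1}$ gives $\|\mathbf B\mathbf v\|\le\|\mathbf A_{k-1}\mathbf v\|$, and the rest of the proof is unchanged.

### 3.2. The case of removing rows.

Let $\mathbf\Sigma_{n,k}$ be the diagonal factor in an exact SVD of $\mathbf A_{k-1}$, and let $\mathbf y_{n,k}^\top$ be the first row of the left factor. The quantity $(\mathbf y_{n,k}^\top\mathbf\Sigma_{n,k}^2\mathbf y_{n,k})^{1/2}$ in [7, Theorem 4.4] is the length $\|\mathbf d_k\|$ of the removed row. That theorem therefore states that, for $1\le r^*\le r$,

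$$
|\sigma_{r^*,k}-\tilde\sigma_{r^*,k}|\le2\delta_{k-1}+\sigma_{r+1,k}+\|\mathbf d_k\|, \tag{3.4}
$$

where $\delta_0=0$ and $\delta_{k-1}$ bounds the error at step $k-1$. Neither the factor 2 nor the middle term is needed.

**Theorem 3.4.** *In the removing process (2.2), let $1\le r^*\le r$ and $\varepsilon_k=\sigma_{r^*,k}-\tilde\sigma_{r^*,k}$. Then $\varepsilon_0=0$, and for $k\ge1$,*

$$
|\varepsilon_k|\le|\varepsilon_{k-1}|+\|\mathbf d_k\|. \tag{3.5}
$$

*In particular, (3.4) holds.*

*Proof.* The initial truncation preserves the first $r$ singular values, so $\varepsilon_0=0$. Step $k$ deletes the row $\mathbf d_k^\top$ from $\mathbf A_{k-1}$ and the row $\mathbf d_k^\top\mathbf P$ from $\mathbf C_{k-1}$. Both rows have length at most $\|\mathbf d_k\|$. By Lemma 2.1(b), the true and the computed singular value each decrease by an amount in $[0,\|\mathbf d_k\|]$. Their difference therefore changes by at most $\|\mathbf d_k\|$. ∎

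### 3.3. Summary.

The proof of (1.1) in [7] pads the small matrix $\mathbf K_{r,k}$ to full size and splits its difference from the exact one into two parts. It applies Weyl's theorem twice, proves an identity for the residuals, and then repeats the construction with an inherited error. None of these steps occurs above.

A shorter route to (1.1) can be assembled from other work, by taking the telescoping argument of [4] or adapting that of [9]. It is the shortest alternative we know, and it has four steps:

1. Write an error matrix, either $\mathbf A_k-\mathbf C_k$ or $\mathbf A_k^\top\mathbf A_k-\mathbf C_k^\top\mathbf C_k$, as a sum of discarded parts.
2. Find the spectral norm of each part and apply the triangle inequality.
3. Pass from the error matrix to the singular values by Weyl's perturbation theorem.
4. Prove $\tilde\sigma_{j,k}\le\sigma_{j,k}$ by monotonicity, in order to replace the discarded singular values by the true ones in (1.1).

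Our proof keeps the fourth step and replaces the first three by the subtraction of the two scalar relations (3.3). It also yields more. A spectral norm estimate bounds each error separately, while (3.1) bounds the total of the first $r+1$ errors in the squared singular values.

## 4. Numerical examples.

In both examples all Gram matrices are diagonal, so the computations can be checked by hand.

**Example 4.1 (sharpness).** We use a stream of the kind described by Ghashami and Phillips [5], in which one direction is discarded repeatedly. Let $r=1$, $0<a<1$, $k\ge2$, and $\mathbf A_1=\operatorname{diag}(1,a)$. Append $(0,a)$ at steps $2,\dots,k-1$ and $(0,2)$ at step $k$. Every truncation before step $k$ discards the second coordinate. Hence

$$
\sigma_{1,k}^2=4+(k-1)a^2,\qquad \tilde\sigma_{1,k}^2=4,\qquad \sigma_{2,k}=\tilde\sigma_{2,k}=1.
$$

The left side of (3.1) is $(k-1)a^2$. The right side is at most $k-1$, since $\sigma_{2,i}=\min(1,a\sqrt i)$ for $i<k$. Letting $a\to1$ shows that the constant in (3.1) cannot be lowered for any $k\ge2$.

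**Example 4.2 (accuracy and rank).** A higher rank never makes the bound (3.2) worse, but it can make the actual error worse. Let $\mathbf A_1$ have rows $(\sqrt3,0,0)$ and $(0,\sqrt2,0)$. Append $(0,2,0)$, $(\sqrt3,0,0)$, $(0,0,\sqrt5)$, and $(0,0,\sqrt5)$. Table 1 shows that the largest singular value, $\sqrt{10}$, is found exactly with $r=1$, whereas $r=2$ returns $\sqrt6$.

Table 1: Diagonals of the Gram matrices of the data and of the stored models.

| $k$ | Data | Model, $r=1$ | Model, $r=2$ |
|---|---|---|---|
| 1 | (3, 2, 0) | (3, 0, 0) | (3, 2, 0) |
| 2 | (3, 6, 0) | (0, 4, 0) | (3, 6, 0) |
| 3 | (6, 6, 0) | (0, 4, 0) | (6, 6, 0) |
| 4 | (6, 6, 5) | (0, 0, 5) | (6, 6, 0) |
| 5 | (6, 6, 10) | (0, 0, 10) | (6, 6, 0) |

## 5. Concluding remarks.

Both error bounds of Jiang and Chaudhuri follow, in stronger forms, from the monotonicity of singular values and a count of squared entries. The arrowhead and diagonal-plus-rank-one structures that make their algorithm fast are not needed for the error analysis.

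Like the original theorems, ours leave two matters for future work:

- Moving windows, in which appending and removing alternate.
- Rounding errors, which Zhang [11] analyzes for a tolerance-based version of the algorithm.
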